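# Kullback-Leibler Divergence Estimation with a Strictly Proper Density Estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distribution Q that is known only through samples is often judged by fitting a density to the samples and computing the log-likelihood of data from P. With the nearest-neighbour fit, Q = P need not obtain the best expected score. We construct, in every dimension d, a Möbius-equivariant fit with two exact finite-sample properties. Its integral is at most one for every data set. If P has finite entropy and a finite logarithmic moment, its expected log-likelihood is maximised, among all probability measures, only by Q = P. When its one integer parameter grows suitably, the fit is consistent in KL risk for every such P. It is within a logarithmic factor of the minimax rate for positive s-Hölder densities on the sphere, for s ≤ 1 and s < d/2. The associated divergence estimator has positive mean unless P = Q, and it converges almost surely when both laws are in this class and the divergence is finite. The bound on the integral rests on a family of sharp entropy inequalities that contains the logarithmic Hardy-Littlewood-Sobolev inequality.**

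## I. Introduction

For densities $p$ and $q$ on $\mathbb R^d$, the Kullback-Leibler divergence is a cross-entropy minus an entropy:

$$D(P\|Q)=-\int p\log q-H(P),\qquad H(P)=-\int p\log p. \tag{1}$$

Pérez-Cruz [1] estimates it by replacing both densities with spacing or nearest-neighbour fits. He observes that the multivariate estimator is unbiased when $P=Q$, and that otherwise its bias depends on the distributions. Such estimators are now used as discrepancies in simulation-based inference [6]. Generative models have likewise been ranked by the log-likelihood of a density fitted to their samples [7].

These uses need more than consistency. They rely on two properties of the true loss $-\log q(x)$. It is *strictly proper*: its mean under $P$ is smallest at $Q=P$ and only there. It also satisfies *Kraft's inequality*: since $\int q\le1$, it is a code length, and its mean never falls below $H(P)$. The nearest-neighbour fit has neither property (Section IV). A kernel fit has the second, but [7] reports that cluster centres obtain a better kernel score than true samples do.

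We show that a consistent fit can have both properties at finite sample sizes. Let $\mathcal P$ be the class of densities with $\int p|\log p|<\infty$ and $\int p\log(1+|x|)<\infty$. For integers $3\le r\le m/2$ we construct from points $y=(y_1,\dots,y_m)$ a function $\hat q_y\ge0$, with no bandwidth or reference density, and prove the following.

1. For $P\in\mathcal P$, $X\sim P$ and an independent sample $Y\sim Q^m$, the loss $-E\log\hat q_Y(X)$ is minimised over all probability measures $Q$ exactly at $Q=P$ (Theorem 2).
2. We have $\int\hat q_y\le1$ for *every* $y$, at an additive cost of only $O((r/m)\log m)$ in the loss (Theorem 3).
3. If $r\to\infty$ and $(r/m)\log m\to0$, the KL risk tends to zero for every $P\in\mathcal P$ (Theorem 4). It is nearly minimax on the Hölder classes of Theorem 5.
4. The associated estimator of (1) has nonnegative mean. For $P,Q\in\mathcal P$ with finite divergence, it converges almost surely under a growth condition on $r$ (Theorem 4).

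Thus no i.i.d. generator beats the true one. Any other choice of points, even a deterministic one made with knowledge of $P$, gains at most the vanishing risk in item 3.

Nearest-neighbour estimators go back to [2]. Their consistency is studied in [3], [4] and [5], and [5] shows that the logarithmic moment is necessary for $L^1$ consistency of the entropy estimator. Proper losses computed from samples are called fair scores in forecasting [9]. The standard example, the energy score [8], does not approach the log-loss. A fair log-loss is known for Gaussian ensembles [10], and [11] characterises the discrete case and gives only first results for the continuous one. From [8], [9] and [11] we take the idea of estimating the tangent plane of a concave polynomial without bias. Histograms mixed with a reference density are KL-consistent [12], but they are not designed to be proper. We know of no earlier consistent nonparametric density estimate with properties 1 and 2.

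Our entropy inequality contains that of Carlen and Loss [14] and Beckner [15], and its proof uses the method of competing symmetries [13]. Rearrangement inequalities for random hyperbolic polytopes appear in [17]. Conformal functionals appear in the asymptotic mean volume of random ideal polytopes in [18].

Section II describes the construction on the line. Section III gives it in any dimension and contains the proofs. Section IV works out two examples, and Section V lists what remains open.

## II. Construction for 1D data

For $r\ge2$ distinct reals with order statistics $y_{(i)}$, define the spacing estimate of entropy

$$\hat H_r(y)=\frac1r\Big[\log(y_{(r)}-y_{(1)})+\sum_{i<r}\log(y_{(i+1)}-y_{(i)})\Big]+\log\pi-E\log\sin(\pi U), \tag{2}$$

where $U\sim\mathrm{Beta}(1,r-1)$. The range closes the spacings into a cycle, and the constant makes (2) unbiased for the Cauchy law.

The remaining steps are the same in every dimension. Let $y^{i\to x}$ denote $y$ with $y_i$ replaced by $x$, and put

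$$\ell_r(x;y)=\sum_{i=1}^r\hat H_r(y^{i\to x})-(r-1)\hat H_r(y), \tag{3}$$

with $\ell_r=+\infty$ if two of the $y_i$ coincide. Given $m\ge r$ points, let $\ell_{r,m}(x;y)$ be the average of $\ell_r$ over all their $r$-subsets. Our density estimate is

$$\hat q_y(x)=e^{-\ell_{r,m}(x;y)-\varepsilon_{r,m}},\qquad \varepsilon_{r,m}=\log\sup_y\int e^{-\ell_{r,m}(x;y)}dx. \tag{4}$$

Dividing each fit by its own integral would not preserve our proof of propriety, whereas a constant does. The difficulty is to show that $\varepsilon_{r,m}$ is finite and small.

For independent samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_m$ from $Q$, with $n>r$, the divergence estimator is

$$\hat D=\frac1n\sum_{j=1}^n\big[\ell_{r,m}(X_j;Y)-\ell_{r,n-1}(X_j;X\setminus X_j)\big]. \tag{5}$$

## III. Construction and proofs for vectorial data

Below, $C$ and $O(1)$ denote constants that depend only on $d$, unless stated otherwise.

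Identify $\mathbb R^d\cup\{\infty\}$ with the sphere $S^d$ by stereographic projection. The uniform law $\sigma$ on $S^d$ has Lebesgue density

$$p_0(x)=\frac{\Gamma(d)}{\pi^{d/2}\Gamma(d/2)}(1+|x|^2)^{-d}.$$

We call its translates and dilates *Cauchy laws*. For $a\ge0$,

$$ab\le a\log^+a+e^b. \tag{6}$$

Hence, if $D(P\|\sigma)<\infty$, every $h\ge0$ with $e^{\eta h}\in L^1(\sigma)$ for some $\eta>0$ is $P$-integrable. In particular, $\mathcal P=\{P:D(P\|\sigma)<\infty\}$.

Our basic object is the measure

$$\nu(dc,dt)=\frac dv\,\frac{dc\,dt}{t^{d+1}}$$

on the spheres $\partial B$, where $B=B(c,t)$ and $v$ is the volume of the unit ball. It satisfies $\nu\{x\in B,\ a<t\le b\}=d\log(b/a)$. It is invariant under similarities. It is also invariant under inversion, which acts by $(c,t)\mapsto(c,\pm t)/(|c|^2-t^2)$ with Jacobian $\big||c|^2-t^2\big|^{-d-1}$. So $\nu$ is Möbius invariant.

Each sphere also bounds a cap $A\subset S^d$ with centre $z$, angular radius $\vartheta\le\pi/2$ and mass $\alpha=\sigma(A)\le1/2$. By rotation invariance, $\nu$ can be computed at caps centred at $0$, where $t=\tan(\vartheta/2)$. This gives

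$$\nu=\sigma(dz)\,\omega(\alpha)\,d\alpha,\qquad \omega(\alpha)=\Big(\frac{|S^d|}{v\sin^d\vartheta}\Big)^2,\qquad 1\le\alpha^2\omega(\alpha)\le1+C\alpha^{2/d}. \tag{7}$$

Let $\alpha(x,y)$ be the mass of the cap centred at $x$ with $y$ on its boundary. It is uniform on $[0,1]$ when $x\sim\sigma$. For $0<a<b\le1/2$,

$$\nu\{x\in A,\ a<\alpha\le b\}=\log\frac ba+O(1),\qquad \nu\{x,y\in A\}=\log\frac1{\alpha(x,y)}+O(1). \tag{8}$$

The first formula follows from (7). For the second, a cap containing both points has mass at least $2^{-d}\alpha(x,y)$. Conversely, if their angular distance is $\rho\le\vartheta$, a fraction at least $(1-\rho/\vartheta)^d$ of the caps of radius $\vartheta$ that contain $x$ also contain $y$.

Put $\chi_x=1\{x\in B,\ t\le1\}$. For a function $F\ge0$ on spheres with $\int\chi_x|1-F|\,d\nu<\infty$, define

$$I_x(F)=\int(F-\chi_x)\,d\nu\in(-\infty,\infty].$$

**Lemma 1.** *(i) If $T$ is a Möbius map with $Tx\ne\infty$ and scale factor $|T'(x)|$, then $I_{Tx}(F\circ T^{-1})=I_x(F)+d\log|T'(x)|$.*

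*(ii) For a constant $c_0$, we have $\int(1\{x\in A\}-\chi_x)\,d\nu=c_0-\log p_0(x)$. The integral of the absolute value is at most $C+C\log(1+|x|)$.*

*Proof:* Let $W_\epsilon=\{x\in B,\ t\le\epsilon\}$. Then

$$I_x(F)=\lim_{\epsilon\to0}\Big[\int_{W_\epsilon^c}F\,d\nu+d\log\epsilon\Big].$$

Fix $\eta>0$ and put $\tau=|T'(x)|$. For small $\epsilon$, the spheres that $T$ maps to spheres around $Tx$ of radius at most $\epsilon$ form a set between $W_{(1-\eta)\epsilon/\tau}$ and $W_{(1+\eta)\epsilon/\tau}$. Invariance of $\nu$ and $F\ge0$ give (i) as $\eta\to0$.

In (ii), both indicators equal one on $W_\epsilon$ for a fixed small $\epsilon$. Every other cap containing $x$ has mass at least $C^{-1}(1+|x|)^{-2d}$, so (8) gives the bound. A rotation $T$ of $S^d$ satisfies $p_0(Tx)|T'(x)|^d=p_0(x)$. By (i), $I_x(1\{x\in A\})+\log p_0(x)$ is therefore constant in $x$. ∎

Let $\Phi$ be the set of concave functions on $[0,1]$ with $\varphi(u)=\varphi(1-u)$ and $u-C_\varphi u^2\le\varphi(u)\le u$ for some $C_\varphi$. It contains

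$$\varphi^a(u)=\min(u,1-u,a,1-a)\quad(0<a<1),\qquad \varphi_r(u)=\frac{1-u^r-(1-u)^r}{r}\quad(r\ge2).$$

Comparing second derivatives shows that $\varphi_r=E\varphi^U$ with $U\sim\mathrm{Beta}(1,r-1)$. Define

$$\kappa(\varphi)=\int_0^{1/2}(\alpha-\varphi(\alpha))\,\omega(\alpha)\,d\alpha-c_0,\qquad \kappa(a)=\kappa(\varphi^a),\qquad \kappa_r=\kappa(\varphi_r).$$

By (7), $\kappa(a)$ is convex, continuously differentiable and symmetric about $1/2$. With $\bar a=\min(a,1-a)$,

$$\kappa(a)=\log\frac1{\bar a}+O(1),\qquad |\kappa'(a)|\le\frac C{\bar a},\qquad \kappa_r=E\kappa(U)=\log r+O(1). \tag{9}$$

Given $x$, the points $y_i$ and a sphere, let $K$ be the number of the $y_i$ on the same side of the sphere as $x$. For $r$ points, our loss is

$$\ell_r(x;y)=\kappa_r+I_x(w_r(K)),\qquad w_r(K)=\Big(1-\frac1r\Big)1\{K=0\}+\frac1r1\{K\le r-2\}. \tag{10}$$

We define $\ell_{r,m}$, $\hat q_y$ and $\hat D$ from it as in Section II. Lemma 1(i) gives the equivariance $\hat q_{Ty}(Tx)|T'(x)|^d=\hat q_y(x)$. The next lemma makes (10) explicit.

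**Lemma 2.** *For distinct points, (10) equals (3) with*

$$\hat H_r(y)=\kappa_r+1-\frac dr\sum_{i=1}^r\operatorname*{avg}_{|e|=1}\log|2h_i(e)|,\qquad h_i(e)=\max_{j\ne i}\frac{\langle e,y_j-y_i\rangle}{|y_j-y_i|^2}. \tag{11}$$

*Proof:* Let $S(y)$ indicate that the sphere separates the points $y$, and define

$$\hat H_r(y)=\kappa_r+\frac1r\int\Big(S(y)-\sum_i\chi_{y_i}\Big)d\nu.$$

Checking $K=0$, $1\le K\le r-2$, $K=r-1$ and $K=r$ gives $rw_r(K)=\sum_iS(y^{i\to x})-(r-1)S(y)$. This proves (3).

The nearest data point to $y_i+\rho e$ is $y_i$ exactly when $2\rho h_i(e)\le1$. The farthest data point from $y_i-\rho e$ is $y_i$ exactly when $2\rho h_i(e)\le-1$. Hence the centres of the separating spheres of radius $t$ have volume

$$v\sum_i\operatorname{avg}_e\min\big(t,\ |2h_i(e)|^{-1}\big)^d.$$

Integrating in $t$ gives (11). ∎

For $d=1$, (11) is (2), because the constant in both is fixed by unbiasedness at $\sigma$, as we see next.

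### A. A sharp entropy inequality

For $\varphi\in\Phi$ and $P\in\mathcal P$, define

$$h_\varphi(P)=\int\big[\varphi(P(B))-P(B)1\{t\le1\}\big]d\nu,\qquad \Delta_\varphi(P)=h_\varphi(P)+\kappa(\varphi)-H(P).$$

By (6) and (8), $\int P(A)^2d\nu<\infty$. Lemma 1(ii) then shows that $h_\varphi(P)$ converges absolutely. Since $\int P(A)\,\sigma(dz)=\alpha$, it also gives

$$\Delta_\varphi(P)=D(P\|\sigma)-J_\varphi(P),\qquad J_\varphi(P)=\int_0^{1/2}\Big[\varphi(\alpha)-\int\varphi(P(A))\,\sigma(dz)\Big]\omega(\alpha)\,d\alpha. \tag{12}$$

The bracket is nonnegative by Jensen's inequality. We write $\Delta_r$ for $\Delta_{\varphi_r}$, which is the bias of $\hat H_r$.

**Theorem 1.** *For every $\varphi\in\Phi$ and $P\in\mathcal P$, we have $\Delta_\varphi(P)\ge0$. Equality holds for the Cauchy laws.*

For $\varphi_2$, (11) is $d\log|y_1-y_2|$ plus a constant, and the theorem is the logarithmic Hardy-Littlewood-Sobolev inequality [14], [15].

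*Proof:* The definition shows that $\Delta_\varphi$ is invariant under similarities. Formula (12) shows that it is invariant under rotations of $S^d$ and vanishes at $\sigma$. This gives the equality statement.

Suppose first that $p\le Mp_0$. On this class the bracket in (12) is at most $C_\varphi M^2\alpha^2$, so $\Delta_\varphi$ is $L^1$-continuous there.

Let $p^*$ be the symmetric decreasing rearrangement of $p$. Then $p^*\le Mp_0$ and $H(p^*)=H(p)$. We claim that

$$\Delta_\varphi(p^*)\le\Delta_\varphi(p). \tag{13}$$

The convex function $u-\varphi(u)$ is a positive mixture of the functions $(u-a)_+$. Fix $t$ and let $k$ be the indicator of $B(0,t)$. Then

$$\int(p*k-a)_+=\sup_{|E|<\infty}\Big(\int_Ep*k-a|E|\Big).$$

Riesz's inequality $\int1_E\,(p*k)\le\int1_E^*\,(p^**k)$ [16, Thm. 3.7] shows that this quantity does not decrease when $p$ is replaced by $p^*$. The integral of $p*k$ is unchanged, so integrating in $t$ gives (13).

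Let $\mathcal K$ be the set of symmetric decreasing densities $g\le Mp_0$ with $\Delta_\varphi(g)\le\Delta_\varphi(p)$. It contains $p^*$, and it is compact in $L^1$ by Helly's theorem. Choose $g\in\mathcal K$ maximising $\int\sqrt{gp_0}$.

Let $g_T$ be the image of $g$ under a rotation $T$ of $S^d$. Then $g_T^*\in\mathcal K$ by (13), and

$$\int\sqrt{gp_0}=\int\sqrt{g_Tp_0}\le\int\sqrt{g_T^*p_0}.$$

As $p_0$ is strictly symmetric decreasing, the inequality is strict unless $g_T=g_T^*$ [16, Thm. 3.4]. Maximality therefore makes every $g_T$ radial. So $g/p_0$ is invariant under every reflection of $S^d$, and hence constant. Thus $p_0\in\mathcal K$ and $\Delta_\varphi(p)\ge0$.

For general $P$, let $P_M$ have density proportional to $\min(p,Mp_0)$. Fatou's lemma in (12) gives

$$J_\varphi(P)\le\liminf_M J_\varphi(P_M)\le\lim_M D(P_M\|\sigma)=D(P\|\sigma).\qquad∎$$

We pass from entropy bounds to Kraft's inequality by the usual duality. If $L>-\infty$ almost everywhere, then

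$$\int L\,dP\ge H(P)\ \text{ for all }P\in\mathcal P\quad\Longrightarrow\quad\int e^{-L}dx\le1. \tag{14}$$

To see this, take $p$ proportional to $e^{-L}$ on $\{|x|\le k,\ |L|\le k\}$ and let $k\to\infty$.

### B. Propriety and normalisation

Let $b_r(u,u')=\varphi_r(u')+\varphi_r'(u')(u-u')-\varphi_r(u)\ge0$, and define

$$D_r(P\|Q)=\int b_r(P(B),Q(B))\,d\nu\in[0,\infty].$$

**Theorem 2.** *Let $2\le r\le m$, let $P\in\mathcal P$, and let $Q$ be any probability measure on $\mathbb R^d$. For independent $X\sim P$ and $Y\sim Q^m$,*

$$E\,\ell_{r,m}(X;Y)=H(P)+\Delta_r(P)+D_r(P\|Q). \tag{15}$$

*Moreover, $D_r(P\|Q)=0$ if and only if $Q=P$. For $n>r$, the estimator (5) has mean $D_r(P\|Q)$.*

*Proof:* It suffices to take $m=r$. The negative part of $w_r(K)-\chi_x$ is at most $\sum_i1\{x,y_i\in B,\ t\le1\}$. Its $\nu$-integral is at most $d\sum_i\log^+(2/|x-y_i|)$. By (6), this is $P$-integrable uniformly in $y$, so we may exchange the integrals.

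Fix a sphere, and put $u=P(B)$ and $u'=Q(B)$. The binomial law of $K$ gives

$$E[w_r(K)\mid X]=\begin{cases}\varphi_r(u')+(1-u')\varphi_r'(u'),&X\in B,\\ \varphi_r(u')-u'\varphi_r'(u'),&X\notin B.\end{cases}$$

So $Ew_r(K)=\varphi_r(u)+b_r(u,u')$, and (15) follows.

Since $\varphi_r$ is strictly concave, $D_r=0$ implies $P(B)=Q(B)$ for almost every ball. Then, for some $t$, the two measures have the same convolution with $1_{B(0,t)}$. The Fourier transform of this indicator is nonzero on a dense set, so $P=Q$. The last claim follows by applying (15) to both terms of (5). ∎

By (14), (15) and Theorem 1, the averaged loss $L_r(x;Q)=E\ell_r(x;Y)$ satisfies

$$\int e^{-L_r(x;Q)}dx\le1. \tag{16}$$

The next theorem is much stronger, because it involves no averaging over the sample.

**Theorem 3.** *If $3\le r\le m/2$, then $\varepsilon_{r,m}\le C(r/m)\log m$. That is, for every $y\in(\mathbb R^d)^m$,*

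$$\int e^{-\ell_{r,m}(x;y)}dx\le\exp\Big(C\,\frac rm\log m\Big).$$

*Proof:* If two points coincide, the loss is infinite and there is nothing to prove. So let the points be distinct. We have $\ell_{r,m}=\kappa_r+I_x(w(K))$, where $K$ now counts all $m$ points and $w$ is the average of $w_r$ over subsets.

*Step 1: a mixture representation.* Put $n_0=m-r+1$. Choose a uniform $(r-1)$-subset $G$ of $\{1,\dots,m\}$ and a uniform element $i\notin G$. Let $J=\min G-1$ and $a_j=j/n_0$. Then $\Pr(i<\min G\mid G)=a_J$.

The set $G'=G\cup\{i\}$ is a uniform $r$-subset, and $i$ is its minimum with probability $1/r$, independently of $G'$. Therefore

$$\Big(1-\frac1r\Big)\Pr(\min G'>K)=E\big[(1-a_J)1\{K\le J\}\big],$$

$$\frac1r\Pr\big(|G'\cap\{1,\dots,m-K\}|\ge2\big)=E\big[a_J1\{K<m-J\}\big].$$

The left sides add up to $w(K)$. Hence

$$w=\sum_{j=0}^{n_0}\pi_jV_j,\qquad V_j(K)=(1-a_j)1\{K\le j\}+a_j1\{K<m-j\},$$

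where $\pi_j=\Pr(J=j)=\binom{m-j-1}{r-2}/\binom m{r-1}$. These weights are nonincreasing, with $\pi_0=(r-1)/m$ and $\pi_1\ge\pi_0/2$.

*Step 2: the regular terms.* Let $2\le j<n_0$. For a ball containing $N$ of the points, the pair $(V_j(N),V_j(m-N))$ is one of

$$(1,0),\quad(0,1),\quad(a_j,a_j),\quad(1-a_j,1-a_j).$$

So $uV_j(N)+(1-u)V_j(m-N)\ge\varphi^{a_j}(u)$ for all $u\in[0,1]$. Exchanging integrals as in Theorem 2 and applying Theorem 1, we get

$$\int I_x(V_j)\,dP\ge h_{\varphi^{a_j}}(P)\ge H(P)-\kappa(a_j)$$

for every $P\in\mathcal P$. By (14),

$$\int e^{-I_x(V_j)}dx\le e^{\kappa(a_j)}. \tag{17}$$

*Step 3: the remaining terms.* Put $\beta=\pi_0+\pi_1+\pi_{n_0}\le3r/m$ and $\delta=\pi_1/(n_0\beta)\ge1/(6m)$. Then

$$\pi_0V_0+\pi_1V_1+\pi_{n_0}V_{n_0}\ge\beta F,\qquad F=(1-\delta)1\{K=0\}+\delta1\{K\le m-2\}.$$

By Lemma 1(i), $\int e^{-I_x(F)}dx$ is unchanged when a Möbius map is applied to $y$. We may therefore move $y_1,y_2,y_3$ to three fixed points of $S^d$.

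A cap of mass less than $1/C$ then contains at most one of these three points. If it contains $x$, it has $K\le m-2$. A cap containing $x$ has $K=0$ if its mass is less than $2^{-d}\alpha_0$, where $\alpha_0=\min_i\alpha(x,y_i)$. Lemma 1(ii) and (8) give

$$I_x(F)\ge-\log p_0(x)+(1-\delta)\log\alpha_0-C.$$

Consequently,

$$\int e^{-I_x(F)}dx\le C\sum_i\int\alpha(x,y_i)^{\delta-1}\,\sigma(dx)=\frac{Cm}\delta\le6Cm^2. \tag{18}$$

*Step 4: the constants.* Hölder's inequality, (17) and (18) give

$$\log\int e^{-\ell_{r,m}}dx\le\sum_{2\le j<n_0}\pi_j\kappa(a_j)-\kappa_r+C\frac rm\log m.$$

Realise $G$ as the ranks of the first $r-1$ of $m$ independent uniform variables, and let $U$ be the smallest of these $r-1$ variables. Then $U\sim\mathrm{Beta}(1,r-1)$ and $E[U\mid J=j]=u_j:=(j+1)/(m+1)$. Convexity gives $\kappa_r\ge\sum_j\pi_j\kappa(u_j)$. As $\kappa\ge-c_0$, the three omitted indices cost $O(r/m)$.

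For the other indices we use $\kappa(a_j)-\kappa(u_j)\le\kappa'(a_j)(a_j-u_j)$ and (9).

- If $a_j\le1/2$, then $\kappa'(a_j)\le0$ and $u_j-a_j\le1/n_0$. The difference is at most $C/j$, and $\pi_j\le r/m$.
- If $a_j>1/2$, then $\kappa'(a_j)\ge0$ and $a_j-u_j\le r/m$. The difference is at most $C(r/m)n_0/(n_0-j)$, and $\pi_j\le1/(j+1)\le2/n_0$.

Both sums are $O((r/m)\log m)$. ∎

### C. Convergence

For $P,Q\in\mathcal P$ write $f=dP/d\sigma$ and $g=dQ/d\sigma$.

**Lemma 3.** *Let $P,Q\in\mathcal P$ with $D(P\|Q)<\infty$, and let $X\sim P$ and $Y\sim Q^r$ be independent. Then*

$$|\ell_r(X;Y)+\log p_0(X)|\le G_1(X)+\operatorname*{avg}_iG_2(Y_i)+\operatorname*{avg}_{i\ne j}G_3(Y_i,Y_j)+\xi_r.$$

*Here $G_1,G_2,G_3\ge0$ are integrable and do not depend on $r$. The function $\xi_r\ge0$ of $(X,Y)$ is symmetric in the $Y_i$ and satisfies $Ee^{\xi_r/6}\le C$.*

*Proof:* Put $\alpha_0=\min_i\alpha(X,Y_i)$ and $\alpha_i=\min_{j\ne i}\alpha(Y_i,Y_j)$. Let $N$ count the $Y_i$ in the cap $A$. Then

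$$-1\{X\in A,N\ge1\}\le w_r(K)-1\{X\in A\}\le-\Big(1-\frac1r\Big)1\{X\in A,N\ge1\}+1\{N=r\}+\frac{1\{N\ge2\}}r.$$

By (7) and (8),

$$\nu\{X\in A,N\ge1\}=\log\frac1{\alpha_0}+O(1),\qquad \nu\{N=r\}\le C+\operatorname*{avg}_{i\ne j}\log\frac1{\alpha(Y_i,Y_j)},$$

$$\nu\{N\ge2\}\le Cr+\sum_i\log^+\frac1{r\alpha_i}.$$

For the last bound, split the caps at mass $1/r$. With Lemma 1(ii) and (9), these estimates give

$$|\ell_r+\log p_0(X)|\le C+|\log(r\alpha_0)|+\operatorname*{avg}_i\log^+\frac1{r\alpha_i}+\operatorname*{avg}_{i\ne j}\log\frac1{\alpha(Y_i,Y_j)}.$$

We take $G_3=\log(1/\alpha(\cdot,\cdot))$, which is integrable by (6).

Let $\mathcal M(x)\ge1$ be the supremum of $Q(A)/\sigma(A)$ over caps centred at $x$. The Hardy-Littlewood inequality $\sigma\{\mathcal M>\lambda\}\le C/\lambda$ and (6) make $\log\mathcal M$ integrable under $P$ and $Q$. A union bound gives $\Pr(r\alpha_0\mathcal M(X)\le e^{-s})\le e^{-s}$. So $\log^+(1/(r\alpha_0))$ is at most $\log\mathcal M(X)$ plus a variable with tail $e^{-s}$. The same holds for each $\alpha_i$, with $\mathcal M(Y_i)$.

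It remains to bound $\log^+(r\alpha_0)$. Among $r+1$ points of $S^d\subset\mathbb R^{d+1}$, at most $C$ of the open nearest-neighbour balls contain any given location. Indeed, any two of their centres subtend an angle above $60^\circ$ there, as in [20]. By exchangeability, $E[r\alpha_0]\le C$ when $X\sim Q$. When $X\sim P$, it follows that $E[r\alpha_0\,g(X)/f(X)]\le C$. Finally,

$$\log^+(r\alpha_0)\le\log^+\frac{r\alpha_0\,g(X)}{f(X)}+\log^+\frac{f(X)}{g(X)},$$

and the last term is integrable because $D(P\|Q)<\infty$.

Collect the terms with exponential tails in $\xi_r$. Convexity of the exponential bounds $Ee^{\xi_r/6}$. ∎

**Theorem 4.** *(a) Let $P\in\mathcal P$ and $Y\sim P^m$. If $r\to\infty$ and $(r/m)\log m\to0$, then*

$$0\le E\int p\log\frac p{\hat q_Y}=\Delta_r(P)+\varepsilon_{r,m}\longrightarrow0.$$

*(b) Let $P,Q\in\mathcal P$ with $D(P\|Q)<\infty$. Let $m$ and $r$ depend on $n$, with $r\to\infty$ and $\min(n,m)/(r\log n)\to\infty$. Then $E\hat D\to D(P\|Q)$ and*

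$$\hat D\xrightarrow{a.s.}D(P\|Q).$$

*Proof:* The identity in (a) is (15), and nonnegativity follows from $\int\hat q_Y\le1$. By Theorem 3, it remains to show that $\Delta_r(P)\to0$.

In (12), $J_{\varphi_r}(P)=\iint b_r(P(A),\alpha)\,\sigma(dz)\,\omega(\alpha)\,d\alpha$, because the linear term integrates to zero over $z$. Substitute $\alpha=s/r$ and use $\omega\ge\alpha^{-2}$. Lebesgue's differentiation theorem and Fatou's lemma give

$$\liminf_rJ_{\varphi_r}(P)\ge\int\!\!\int_0^\infty\frac{e^{-sf}-e^{-s}+s(f-1)e^{-s}}{s^2}\,ds\,d\sigma=\int(f\log f-f+1)\,d\sigma.$$

The right side is $D(P\|\sigma)$. So $\limsup\Delta_r(P)\le0$, and Theorem 1 completes (a).

For (b), put $R_r=L_r(\cdot\,;Q)+\log q$. By (15) and (16), $\int R_r\,dQ=\Delta_r(Q)$ and $\int e^{-R_r}dQ\le1$. Hence

$$\int(e^{-R_r}-1+R_r)\,dQ\le\Delta_r(Q)\to0.$$

The integrand is nonnegative and vanishes only when $R_r=0$. So $R_r\to0$ in $Q$-measure, and therefore in $P$-measure. Lemma 3 and $\log g\in L^1(P)$ make $R_r$ uniformly integrable under $P$. Thus $\int L_r\,dP\to-\int\log q\,dP$. By (15) and $\Delta_r(P)\to0$, we obtain $E\hat D=D_r(P\|Q)\to D(P\|Q)$.

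Now add $\log p_0(X_j)$ to both losses in (5). Then $\hat D$ is the difference of two U-statistics. Their kernels satisfy Lemma 3 for the pairs $(P,Q)$ and $(P,P)$.

Each U-statistic is an average of means of $k=\lfloor\min(n,m)/(r+1)\rfloor$ independent copies of its kernel, so Chernoff bounds for such means apply to it [19, Sec. 5]. For kernels with a uniformly bounded exponential moment, a fixed deviation from the mean therefore has probability at most $2e^{-ck}$, where $c>0$ does not depend on $n$. Since $k/\log n\to\infty$, these probabilities are summable.

Apply this to the kernel clipped to $[-T,T]$. The clipping error is at most

$$(G_1-T/4)_++\operatorname{avg}(G_2-T/4)_++\operatorname{avg}(G_3-T/4)_++(\xi_r-T/4)_+.$$

The first three terms give U-statistics of fixed order one or two, which obey the strong law. The fourth is covered by the Chernoff bound. All four means tend to zero as $T\to\infty$, uniformly in $r$. Hence $\hat D-E\hat D\to0$ almost surely. ∎

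**Theorem 5.** *Let $0<s\le1$ and $s<d/2$. Suppose that $1/M\le f\le M$ and $|f(x)-f(x')|\le M\operatorname{dist}(x,x')^s$ on $S^d$. If $Y\sim P^m$ and $r\asymp(m/\log m)^{d/(2s+d)}$, then*

$$E\int p\log\frac p{\hat q_Y}=O\Big(\Big(\frac{\log m}m\Big)^{2s/(2s+d)}\Big),$$

*uniformly over such $f$.*

Without the logarithm, this is the classical minimax rate for unrestricted estimators [21].

*Proof:* Here $C$ may depend on $M$ and $s$. By (15) and Theorem 3, it suffices to show that $\Delta_r(P)\le Cr^{-2s/d}$. Write $\varphi=\varphi_r$ and $P(A)=\alpha f_\alpha(z)$. By (12),

$$\Delta_r(P)=\int f\log f\,d\sigma+\iint\big[\varphi(\alpha f_\alpha)-f\varphi(\alpha)\big]\,d\sigma\,\omega(\alpha)\,d\alpha.$$

Since $0\le\varphi\le1/r$, the range $\alpha>\alpha_*:=1/(2M)$ contributes $O(1/r)$. On the remaining range, split the bracket by adding and subtracting $\varphi(\alpha f)$.

Let $z\sim\sigma$ and let $z'$ be uniform in the cap around $z$. This pair is exchangeable, so concavity gives

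$$\int[\varphi(\alpha f_\alpha)-\varphi(\alpha f)]\,d\sigma\le\frac\alpha2E\big[(\varphi'(\alpha f(z))-\varphi'(\alpha f(z')))(f(z')-f(z))\big]\le Cr\,e^{-r\alpha/C}\alpha^{2+2s/d}.$$

Its integral against $\omega$ is at most $Cr^{-2s/d}$.

For the second part, a change of variable and $\varphi'(0)=1$ give

$$\int_0^{\alpha_*}\frac{\varphi(\alpha f)-f\varphi(\alpha)}{\alpha^2}\,d\alpha=-f\log f+f\int_{\alpha_*}^{\alpha_*f}\frac{\varphi(u)}{u^2}\,du=-f\log f+O(1/r).$$

Also $|\varphi(\alpha f)-f\varphi(\alpha)|\le C\min(r\alpha^2,1/r)$. By (7), replacing $\alpha^{-2}$ with $\omega$ therefore costs at most $C(r^{-2/d}+r^{-1}\log r)$. Every error term is $O(r^{-2s/d})$. ∎

## IV. Examples

Both examples are analytic. We report no simulations.

*The nearest-neighbour estimator.* Take $n=m+1$ and any $1\le k\le m$. Let $\rho_k^Y(X_j)$ and $\rho_k^X(X_j)$ be the distances from $X_j$ to its $k$th neighbour in $Y$ and in $X\setminus X_j$. The estimator studied in [1] and [3] is

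$$\frac dn\sum_j\log\frac{\rho_k^Y(X_j)}{\rho_k^X(X_j)}.$$

Let $P$ and $Q$ be mixtures of the uniform laws on three unit balls centred at $0$, $Re$ and $2Re$, where $|e|=1$. Give them weights $a=(\frac12,\frac14,\frac14)$ and $b$. As $R\to\infty$, the mean of the estimator is

$$d\,[\Psi(b)-\Psi(a)]\log R+O(1),\qquad \Psi(b)=\sum_ia_i\Pr(\mathrm{Bin}(m,b_i)<k).$$

At $b=a$, the partial derivatives of $\Psi$ are $-k\binom mk a_i^k(1-a_i)^{m-k}$. They are not all equal, because $2^m\ne3^{m-k}$. So some $b$ has $\Psi(b)<\Psi(a)$. For this $b$ the mean tends to $-\infty$, while $D(P\|Q)$ is a fixed positive number. The underlying density fit also has infinite integral, since it decays like $|x|^{-d}$. In contrast, the mean of (5) is positive for all of these pairs.

*Gaussian data in high dimension.* By (12) and invariance under similarities, $\Delta_r(P)$ is at most the divergence from $P$ to any Cauchy law. Take $P=\mathcal N(0,I_d)$ and the Cauchy law of scale $\sqrt d$. Stirling's bounds and $E\log(1+|X|^2/d)\le\log2$ give

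$$0\le\Delta_r(P)\le\frac12\log2+\frac1{6d}<0.52$$

for all $d\ge1$ and $r\ge2$. So the bias of (11) stays bounded as the dimension grows. With a fixed sample size, the bias of the estimator in [2] is asymptotic to $(d/2)\log2$, because all interpoint distances are close to $\sqrt{2d}$.

## V. Conclusions and Further Work

We have built a density estimate whose log-loss is a code length for every data set and is strictly proper for data from $\mathcal P$. On that class it is also consistent. The corresponding divergence estimator never has a negative mean, and it converges almost surely under the conditions of Theorem 4.

Several questions remain. The estimate has mass at most one, and we do not know whether mass exactly one is compatible with strict propriety. We have not tracked how the constant in Theorem 3 depends on $d$. Propriety is exact only for i.i.d. samples, and other choices of points may gain up to $\Delta_r(P)+\varepsilon_{r,m}$. It would also be of interest to remove the logarithm in Theorem 5 and to reach smoothness beyond $s=1$.
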